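# Attainable singular values in spectral projectors of banded matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular values of an off-diagonal block of the spectral projector of a symmetric banded matrix decay at a rate governed by the relative spectral gap. Existing bounds treat them one at a time. We ask which lists of singular values can occur, for a $2\times2$ block partition and matrices of unrestricted size. For tridiagonal matrices we answer this exactly, in terms of the norm of an explicit Cauchy-like matrix. For any bandwidth $b$, we show that the limiting distributions as the gap closes are precisely the measures with Green potential at most one. This determines the leading terms of the worst-case Frobenius norm, truncation error, and entanglement entropy. The last is $(c+o(1))\,b\,|\log\mathsf{gap}|$ with an explicit constant $c\approx0.1803$, which is strictly larger than the value $1/6$ from conformal field theory.

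## 1 Introduction

Let $A$ be a symmetric matrix with spectrum in $[-R,-1]\cup[1,R]$, and let $P=\Pi_{<0}(A)$ be the spectral projector for its negative eigenvalues. We write $\mathsf{gap}=1/R$ and partition

$$
A=\begin{bmatrix}A_{11}&A_{12}\\A_{12}^*&A_{22}\end{bmatrix},\qquad
P=\begin{bmatrix}P_{11}&P_{12}\\P_{12}^*&P_{22}\end{bmatrix}.
$$

We denote by $\mathcal A(b,R)$ the class of all such partitioned matrices, of any size, with $\operatorname{rank}A_{12}\le b$. A $b$-banded matrix satisfies this rank condition wherever it is split. Our aim is to find out which lists of singular values $P_{12}$ can have.

This question arises in at least two applications. First, the singular values determine the cost of storing $P$ in a hierarchical low-rank format such as HODLR. These formats underlie fast algorithms for spectral projectors [6, 11], and they remain efficient for gaps that are too small for approximate sparsity [3]. Second, $P$ is the correlation matrix of the ground state of free fermions with Hamiltonian $A$; see [15]. There, $\|P_{12}\|_F^2$ is the variance of the particle number on one side of the cut, and the entanglement entropy is

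$$
\operatorname{Ent}(A)=\operatorname{trace}h(P_{11}),\qquad h(p)=-p\log p-(1-p)\log(1-p).
$$

The entropy is also a function of the singular values of $P_{12}$.

Existing upper bounds rest on Zolotarev's rational functions. For $b$-banded $A$, Kressner and Šušnjara [11] proved

$$
\sigma_{2kb+1}(P_{12})\le2\exp\Big(-\frac{\pi^2k}{4\log(4R^{1/4}+2)}\Big).\tag{1}
$$

Related estimates hold for solutions of Lyapunov and Sylvester equations [2, 14]. Using those of Beckermann and Townsend [2], Cheng et al. [7] recently obtained

$$
\operatorname{Ent}(A)\le8(\log2)\,b\,\big(1+\pi^{-2}\log(4+8R)\big).\tag{2}
$$

Precise results are available for special matrices. For the dimerized chain, an infinite tridiagonal matrix with alternating off-diagonal entries, the spectrum of $P_{11}$ is known explicitly [8, 15]. Its entropy grows like $\frac16\log R$, as predicted by conformal field theory [4]. Rainbow chains [19], whose entries decay geometrically away from the cut, also follow the conformal predictions when the decay is slow [18]. It is therefore natural to suspect that $1/6$ is the worst case.

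In this paper we characterize the singular values jointly. For tridiagonal matrices the characterization is exact for every $R$ (Theorem 3). For general $b$ it is asymptotic as $R\to\infty$ (Theorem 6). It implies that, as $R\to\infty$,

$$
\sup_{\mathcal A(b,R)}\|P_{12}\|_F^2\sim c_F\,b\log R,\qquad
\sup_{\mathcal A(b,R)}\operatorname{Ent}(A)\sim c_E\,b\log R,
$$

with explicit constants $c_F>1/(2\pi^2)$ and $c_E>1/6$. The suspicion above is thus false. Moreover, no bound on individual singular values can yield these constants by summation (Remark 13).

The main idea is to reverse the usual roles in a Lyapunov equation. The unknown singular values determine the *coefficient*, and a compression of $|A|$ is the *solution*. This solution has condition number at most $R$, which forces the eigenvalues of the coefficient to repel each other. The mechanism behind this last step is that of [2, 14]. Lyapunov equations with a rank-one right-hand side also play a central role in the inverse spectral problem for Hankel operators, solved by Megretskii, Peller, and Treil [12].

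Section 2 derives the Lyapunov equation and the resulting inequalities. Section 3 treats tridiagonal matrices, and Section 4 identifies the limiting distributions for banded matrices. In Section 5, we compute the worst-case constants and compare them with (1) and (2).

## 2 A Lyapunov equation for the singular values

Let $p_1,\dots,p_m$ be the eigenvalues of $P_{11}$ in $(0,1)$, counted with multiplicity. We set

$$
t_j=\sqrt{\frac{p_j}{1-p_j}},\qquad s_j=2\sqrt{p_j(1-p_j)}=J(t_j),\qquad J(z):=\frac{2z}{1+z^2},
$$

and $T=\operatorname{diag}(t_1,\dots,t_m)$. The relation $P^2=P$ gives

$$
P_{12}P_{12}^*=P_{11}-P_{11}^2,\qquad P_{22}P_{12}^*=P_{12}^*(I-P_{11}).\tag{3}
$$

Hence the nonzero singular values of $P_{12}$ are $s_1/2,\dots,s_m/2$. In this section we assume $m\ge1$.

### 2.1 Derivation of the equation

The following argument uses the canonical form of two projections [10].

**Lemma 1.** *For $A\in\mathcal A(b,R)$ there are $m\times m$ matrices $X$ and $F$ such that*

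$$
TX+XT=F+F^*,\qquad I\preceq X\preceq RI,\qquad\operatorname{rank}F\le b.
$$

*Proof.* Let $S=\operatorname{diag}(\sqrt{p_j})$ and $C=\operatorname{diag}(\sqrt{1-p_j})$, so that $S=TC$. Let $Q_1$ contain orthonormal eigenvectors of $P_{11}$ for $p_1,\dots,p_m$, and set $Q_2=P_{12}^*Q_1(SC)^{-1}$. By (3),

$$
Q_2^*Q_2=I,\qquad P_{12}Q_2=Q_1SC,\qquad P_{22}Q_2=Q_2C^2.
$$

The matrices

$$
W_-=\begin{bmatrix}Q_1S\\Q_2C\end{bmatrix},\qquad W_+=\begin{bmatrix}Q_1C\\-Q_2S\end{bmatrix}\tag{4}
$$

therefore have orthonormal columns and satisfy $PW_-=W_-$ and $PW_+=0$. It follows that $W_-^*AW_+=0$, and that $H_\pm:=\pm W_\pm^*AW_\pm$ satisfy $I\preceq H_\pm\preceq RI$. Solving (4) for the two blocks, we find

$$
Q_1^*A_{12}Q_2=(W_-S+W_+C)^*A(W_-C-W_+S)=-C(TH_-+H_+T)C.
$$

Thus $F=\frac12(TH_-+H_+T)$ has rank at most $b$, and the statement holds with $X=\frac12(H_-+H_+)$. ∎

### 2.2 Repulsion inequalities

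For $\operatorname{Re}z>0$, let $r_z(t)=(t-z)/(t+\bar z)$.

**Lemma 2.** *Let $A\in\mathcal A(b,R)$, and let $z,z_1,\dots,z_d$ have positive real parts.*

*(a) If $m>db$, then $\displaystyle\max_j\prod_{i=1}^d|r_{z_i}(t_j)|\ge R^{-1/2}$.*

*(b) It holds that $\displaystyle\prod_{j=1}^m|r_z(t_j)|\ge\Big(R^{-1/2}\min_j|r_z(t_j)|\Big)^b$.*

*Proof.* With $X$ from Lemma 1, let $\|x\|_X^2=x^*Xx$ on $\mathbb C^m$. Then $\|x\|_2\le\|x\|_X\le\sqrt R\,\|x\|_2$. For $y\in\ker F$,

$$
\|(T+\bar zI)y\|_X^2-\|(T-zI)y\|_X^2=2\operatorname{Re}z\cdot y^*(TX+XT)y=0.
$$

Hence $r_z(T)$ preserves $\|\cdot\|_X$ on $(T+\bar zI)\ker F$, a subspace of codimension at most $b$.

(a) Let $r=r_{z_1}\cdots r_{z_d}$. Each factor imposes at most $b$ linear constraints, so $r(T)$ preserves $\|\cdot\|_X$ on a subspace of codimension at most $db<m$. A nonzero $x$ in this subspace satisfies

$$
\|x\|_2\le\|x\|_X=\|r(T)x\|_X\le\sqrt R\,\max_j|r(t_j)|\,\|x\|_2.
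$$

(b) By the Courant–Fischer theorem, at least $m-b$ singular values of $X^{1/2}r_z(T)X^{-1/2}$ are not smaller than $1$. All of them are at least $R^{-1/2}\min_j|r_z(t_j)|$, which is at most $1$. Their product is $|\det r_z(T)|$. ∎

## 3 The inverse problem for tridiagonal matrices

For $b=1$, Lemma 2(a) turns out to be the only restriction, and it can be checked by computing one matrix norm. For distinct $t_1,\dots,t_m>0$, define

$$
\Delta_j=\prod_{i\ne j}\frac{t_j+t_i}{|t_j-t_i|},\qquad d_j=2t_j\Delta_j,\qquad
G=\Big[\frac{\sqrt{d_id_j}}{t_i+t_j}\Big]_{i,j=1}^m.
$$

The products $\Delta_j$ are those appearing in Carleson's interpolation theorem [5]. The matrix $G$ is a diagonal scaling of the positive definite Cauchy matrix $M=[1/(t_i+t_j)]$, in the spirit of the optimal scalings of [1, 9].

**Theorem 3.** *Let $m\ge1$, $p_1,\dots,p_m\in(0,1)$, and $R\ge1$. The following are equivalent.*

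*(a) There is a tridiagonal $A\in\mathcal A(1,R)$ such that the eigenvalues of $P_{11}$ in $(0,1)$ are exactly $p_1,\dots,p_m$.*

*(b) For all $z_1,\dots,z_{m-1}>0$, it holds that $\max_j\prod_{i}|r_{z_i}(t_j)|\ge R^{-1/2}$.*

*(c) The $p_j$ are distinct and $\|G\|_2^2\le R$.*

*In (a), the matrix can be chosen of size $2m$ and split in the middle.*

*Proof.* Lemma 2(a) shows that (a) implies (b).

Assume (b). If two of the $t_j$ coincided, $m-1$ points $z_i$ would suffice to make all the products vanish. So the $t_j$ are distinct. Let $\gamma=\|G\|_2$. By the Perron–Frobenius theorem, $Gx=\gamma x$ for a vector $x$ with positive entries. Set $y_j=\sqrt{d_j}\,x_j$ and

$$
\psi(z)=\sum_{j=1}^m\frac{y_j}{z+t_j}=\frac{N(z)}{\chi(z)},\qquad\chi(z)=\prod_{j=1}^m(z+t_j).
$$

Since $y_j>0$, the function $\psi$ vanishes between consecutive poles. Thus $N$ has $m-1$ negative zeros $-z_1,\dots,-z_{m-1}$.

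The eigenvalue equation reads $\psi(t_j)=\gamma y_j/d_j$, and $d_j=\chi(t_j)/|\chi'(-t_j)|$ by definition. Therefore $N(t_j)=\gamma y_j|\chi'(-t_j)|$. Computing the residue of $\psi$ at $-t_j$ gives $|N(-t_j)|=y_j|\chi'(-t_j)|$. Consequently,

$$
\prod_{i=1}^{m-1}|r_{z_i}(t_j)|=\frac{|N(-t_j)|}{N(t_j)}=\frac1\gamma\qquad\text{for every }j,
$$

and (b) yields $\gamma^2\le R$. This proves (c).

Now assume (c), order the $t_j$ increasingly, and let $\gamma=\|G\|_2$. The inversion formula for Cauchy matrices [17] states that

$$
(M^{-1})_{ij}=(-1)^{i+j}\frac{d_id_j}{t_i+t_j}.
$$

Equivalently, $G^{-1}=DGD$ with $D=\operatorname{diag}((-1)^j)$. Hence $G$ and $G^{-1}$ have the same eigenvalues, and $H=\gamma G$ has its spectrum in $[1,\gamma^2]\subset[1,R]$. Moreover, $TH+HT=uu^*$ with $u_j=\sqrt{\gamma d_j}$.

Define $W_\pm$ by (4) with $Q_1=Q_2=I_m$. Then $[W_-,W_+]$ is orthogonal, and

$$
A=W_+HW_+^*-W_-HW_-^*
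$$

has its spectrum in $[-R,-1]\cup[1,R]$. Its projector is $W_-W_-^*$, so $P_{11}=\operatorname{diag}(p_j)$. Its off-diagonal block is

$$
A_{12}=-C(HT+TH)C=-(Cu)(Cu)^*.
$$

Householder reduction provides orthogonal $Z_1,Z_2$ such that both $Z_i^*A_{ii}Z_i$ are tridiagonal, with the last column of $Z_1$ and the first column of $Z_2$ parallel to $Cu$. The similarity transformation with $\operatorname{diag}(Z_1,Z_2)$ makes $A$ tridiagonal and preserves the spectra of $A$ and $P_{11}$. This proves (a). ∎

In terms of singular values, a list $s_1,\dots,s_m\in(0,1]$ is attainable if and only if (c) holds for some choice of signs in $p_j=\frac12\big(1\pm\sqrt{1-s_j^2}\big)$.

**Example 4.** For $(p_1,p_2,p_3)=(\frac15,\frac12,\frac45)$ we have $(t_1,t_2,t_3)=(\frac12,1,2)$ and

$$
G=\begin{bmatrix}5&2\sqrt{10}&4\\2\sqrt{10}&9&2\sqrt{10}\\4&2\sqrt{10}&5\end{bmatrix},
$$

with eigenvalues $1$ and $9\pm4\sqrt5$. The largest relative gap of a tridiagonal matrix with these data is $(9+4\sqrt5)^{-2}\approx1/322$.

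## 4 Limiting distributions for banded matrices

### 4.1 A bound on the Green potential

For $\operatorname{Re}z>0$ and $t>0$, the Green function of the right half-plane is

$$
g(z,t)=\log\Big|\frac{z+t}{z-t}\Big|=-\log|r_z(t)|>0.
$$

Factoring $J(z)\pm J(t)$ shows that

$$
g(J(z),J(t))=g(z,t)+g(1/z,t)=g(z,t)+g(z,1/t).\tag{5}
$$

**Lemma 5.** *Let $A\in\mathcal A(b,R)$ and $z=\xi e^{\mathrm i\theta}$ with $\xi>0$ and $0<\theta<\pi/2$. Then*

$$
\sum_jg(J(z),s_j)\le b\,\big(\log R+2\operatorname{artanh}\cos\theta\big).\tag{6}
$$

*For every $\alpha>0$ there is a constant $C_\alpha$, depending only on $\alpha$, such that*

$$
\sum_js_j^\alpha\le C_\alpha\,b\,(2+\log R).\tag{7}
$$

*Proof.* A direct computation gives $g(z,t)=\operatorname{artanh}(J(t/\xi)\cos\theta)\le\operatorname{artanh}\cos\theta$. Taking logarithms in Lemma 2(b), we obtain

$$
\sum_jg(z,t_j)\le b\,\big(\tfrac12\log R+\operatorname{artanh}\cos\theta\big).
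$$

The same bound holds for $1/z$. Adding the two and using (5) proves (6).

For $\theta=\pi/4$ we have $\operatorname{artanh}\cos\theta<1$, and $g(z,t)>1/2$ for $t\in[\xi,2\xi]$. Hence every interval $[\xi,2\xi]$ contains at most $b(2+\log R)$ of the $t_j$. Since $s_j\le2\min\{t_j,1/t_j\}$, summation over dyadic intervals proves (7). ∎

### 4.2 Characterization of the limits

For a measure $\mu$ on $(0,1]$, let $U^\mu(x)=\int g(x,s)\,d\mu(s)$ be its Green potential, and define

$$
\mathcal M=\{\mu\ge0:\ U^\mu(x)\le1\text{ for all }x\in(0,1]\}.
$$

A measure in $\mathcal M$ has no atoms. It gives mass at most $1/\log3$ to each interval $[x,2x]$, although its total mass may be infinite.

Let $\mathcal F$ consist of the continuous functions $f$ on $[0,1]$ with $f(s)=\mathcal O(s^\alpha)$ as $s\to0$, for some $\alpha>0$. We write $\mu_k\to\mu$ if $\int f\,d\mu_k\to\int f\,d\mu$ for all $f\in\mathcal F$. To $A\in\mathcal A(b,R)$ we associate the measure

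$$
\mu[A]=\frac1{b\log R}\sum_j\delta_{s_j}.
$$

**Theorem 6.** *(a) If $A_k\in\mathcal A(b_k,R_k)$ and $R_k\to\infty$, then a subsequence of $\mu[A_k]$ converges to a measure in $\mathcal M$.*

*(b) For every $\mu\in\mathcal M$ there are tridiagonal matrices $A_R\in\mathcal A(1,R)$ with $\mu[A_R]\to\mu$ as $R\to\infty$. For every $b$, the $b$-banded matrices $A_R\otimes I_b\in\mathcal A(b,R)$ have the same measures.*

*Proof.* By (7), the integrals $\int s^\alpha\,d\mu[A]$ are bounded uniformly for $R\ge2$. Applying (7) with $\alpha/2$ shows that the contribution of $(0,\epsilon)$ is uniformly $\mathcal O(\epsilon^{\alpha/2})$. For these measures, vague convergence on $(0,1]$ therefore implies convergence in the sense above.

(a) The uniform bounds give a vaguely convergent subsequence, with limit $\mu$. For $z$ as in Lemma 5, $J(z)\notin[0,1]$, so $g(J(z),\cdot)\in\mathcal F$. Passing to the limit in (6) yields

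$$
\int g(J(\xi e^{\mathrm i\theta}),s)\,d\mu(s)\le1.
$$

Letting $\theta\to0$ and using Fatou's lemma, we obtain $U^\mu(J(\xi))\le1$ for all $\xi>0$. Thus $\mu\in\mathcal M$.

(b) Let $\nu$ be the sum of the images of $\mu$ under the two branches of $J^{-1}$. This is a measure on $(0,\infty)$ without atoms, and (5) gives

$$
\int g(\xi,t)\,d\nu(t)=U^\mu(J(\xi))\le1\qquad(\xi>0).\tag{8}
$$

For large $R$, set $\ell=\log R$ and $L=\ell/2-\sqrt\ell$. Choose $t_1<\dots<t_m$ in $[1/\ell,\ell]$ such that

$$
\nu([1/\ell,t_j])=j/L,\qquad m=\lfloor L\,\nu([1/\ell,\ell])\rfloor.
$$

Since (8) implies $\nu([\xi,2\xi])\le1/\log3$, we have $m=\mathcal O(\ell\log\ell)$.

The function $g(t_j,\cdot)$ increases on $(0,t_j)$ and decreases on $(t_j,\infty)$. Hence $g(t_j,t_i)$ is at most $L$ times its $\nu$-integral over $[t_i,t_{i+1}]$ if $i<j$, and over $[t_{i-1},t_i]$ if $i>j$. Summing and using (8) gives

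$$
\log\Delta_j=\sum_{i\ne j}g(t_j,t_i)\le L.
$$

Because $G$ is positive definite with diagonal entries $\Delta_j$,

$$
\|G\|_2\le\operatorname{trace}G\le me^L\le\sqrt R
$$

for large $R$. Theorem 3 now provides a tridiagonal $A_R$ with these $t_j$. If $m=0$, we take $A_R$ diagonal.

By construction, $L^{-1}\sum_j\delta_{t_j}$ and $\nu$ differ by $\mathcal O(1/L)$ on each subinterval of $[1/\ell,\ell]$. The map $J:(0,\infty)\to(0,1]$ is proper and sends $\nu$ to $2\mu$, while $L/\ell\to1/2$. Thus $\mu[A_R]\to\mu$ vaguely, which suffices. Finally, the Kronecker product with $I_b$ repeats each $s_j$ exactly $b$ times. ∎

**Corollary 7.** *For $f\in\mathcal F$, it holds uniformly in $b$ that*

$$
\lim_{R\to\infty}\ \frac1{b\log R}\sup_{A\in\mathcal A(b,R)}\sum_jf(s_j)=c(f):=\sup_{\mu\in\mathcal M}\int f\,d\mu.
$$

*The same is true if the supremum is restricted to $b$-banded matrices.*

*Proof.* Take any sequences $b_k$ and $R_k\to\infty$. Theorem 6(a), applied to near-maximizers, bounds the upper limit by $c(f)$. Theorem 6(b) bounds the lower limit from below by $\int f\,d\mu$, for each $\mu\in\mathcal M$. ∎

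## 5 Worst-case norms, entropy, and truncation error

Computing $c(f)$ is a linear program over measures. We solve it by duality. If $\eta\ge0$ is a measure on $(0,1]$ with total mass $\|\eta\|$ and $U^\eta\ge f$, then every $\mu\in\mathcal M$ satisfies

$$
\int f\,d\mu\le\int U^\eta\,d\mu=\int U^\mu\,d\eta\le\|\eta\|.\tag{9}
$$

We will construct pairs $\mu,\eta$ for which equality holds.

### 5.1 Equilibrium measures and majorants

Let $0\le\kappa<1$, and let $d\eta=\omega(s^2)\,ds$ on $(\kappa,1)$ have a density in $L^r$ for some $r>1$. The derivative of a logarithmic potential is the Hilbert transform of its density. Hence $U^\eta$ is absolutely continuous on $[0,1]$, with $U^\eta(0)=0$ and

$$
(U^\eta)'(s)=\mathrm{p.v.}\!\int_{\kappa^2}^1\frac{\omega(x)}{x-s^2}\,dx\quad\text{almost everywhere.}\tag{10}
$$

Let $K$ and $E$ denote the complete elliptic integrals of the first and second kind, as functions of the modulus. Our candidates for $\mu$ are the classical Green equilibrium measures of intervals; see [16] for background. They are given by

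$$
d\mu_\kappa=\frac{ds}{\pi K(\kappa)\sqrt{(1-s^2)(s^2-\kappa^2)}},\qquad\kappa<s<1.
$$

**Lemma 8.** *For $0\le\kappa<1$, it holds that $\mu_\kappa\in\mathcal M$ and $U^{\mu_\kappa}=1$ on $(\kappa,1]$.*

*Proof.* Let $\kappa>0$ and $\omega(x)=((1-x)(x-\kappa^2))^{-1/2}$. The integral in (10) vanishes for $\kappa<s<1$. For $s<\kappa$ it equals $\pi((1-s^2)(\kappa^2-s^2))^{-1/2}$, whose integral over $(0,\kappa)$ is $\pi K(\kappa)$. Thus $U^{\mu_\kappa}$ increases from $0$ to $1$ on $[0,\kappa]$ and then stays constant.

For $\kappa=0$, the substitution $s=J(t)$, $0<t<1$, gives $d\mu_0=2\pi^{-2}\,dt/t$. By (5), $U^{\mu_0}(J(\xi))=2\pi^{-2}\int_0^\infty g(\xi,t)\,dt/t=1$. ∎

The measure $\mu_0$ corresponds to equally spaced $\log t_j$, which is the pattern of the dimerized chain [8, 15].

To construct $\eta$, let $f\in C^1[0,1]$ with $f(0)=0$. We set $a=\kappa^2$ and $\phi(y)=f'(\sqrt y)$, and write $\phi[x,y]$ for the divided difference. Define

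$$
w(x)=\frac1\pi\sqrt{\frac{x-a}{1-x}},\qquad
\widetilde w(x)=\frac1\pi\sqrt{\frac{1-x}{x-a}},\qquad
\rho(z)=\sqrt{\frac{z-a}{z-1}},
$$

where $\rho$ is analytic off $[a,1]$ with $\rho(\infty)=1$. Finally, let

$$
q(y)=\phi(y)-\int_a^1\phi[x,y]\,\widetilde w(x)\,dx,\qquad0\le y\le1.\tag{11}
$$

**Lemma 9.** *Suppose that $\phi\in C^2[a,1]$, and let $d\eta=w(s^2)q(s^2)\,ds$ on $(\kappa,1)$. Then*

$$
U^\eta(s)-f(s)=-\int_0^{\min\{s,\kappa\}}\rho(v^2)\,q(v^2)\,dv,\qquad0\le s\le1.
$$

*Proof.* We follow the classical inversion of the finite Hilbert transform [13]. Let

$$
\Phi(z)=\rho(z)\int_a^1\frac{\phi(x)\widetilde w(x)}{x-z}\,dx.
$$

We split $\phi(x)=\phi(y)+(x-y)\phi[x,y]$ and use

$$
\int_a^1\frac{\widetilde w(x)}{x-z}\,dx=\frac1{\rho(z)}-1,\qquad\rho(y\pm\mathrm i0)=\mp\mathrm i\pi w(y)\quad(a<y<1).
$$

This gives

$$
\Phi(y)=\phi(y)-\rho(y)q(y)\quad(0\le y<a),\qquad
\Phi(y\pm\mathrm i0)=\phi(y)\pm\mathrm i\pi w(y)q(y)\quad(a<y<1).
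$$

Since $q\in C^1[a,1]$, the Sokhotski–Plemelj formulas show that

$$
\Phi(z)-\int_a^1\frac{w(x)q(x)}{x-z}\,dx
$$

has no jump across $(a,1)$. It grows at most like an inverse square root at $a$ and $1$, and it vanishes at infinity. By Liouville's theorem it is zero.

Now (10) yields $(U^\eta)'(s)=f'(s)$ on $(\kappa,1)$, and $(U^\eta)'(s)=f'(s)-\rho(s^2)q(s^2)$ on $(0,\kappa)$. Integration from $0$ completes the proof. ∎

### 5.2 Solution of the extremal problem

**Theorem 10.** *(a) If $f\in\mathcal F$ is concave and nondecreasing, then $c(f)=\int f\,d\mu_0$.*

*(b) Let $f\in C^1[0,1]$ with $f(0)=f'(0)=0$. Suppose that $\phi(y)=f'(\sqrt y)$ is positive and $C^2$ on $(0,1]$, and that $1/\phi$ is convex. Then*

$$
c(f)=\max_{0<\kappa<1}\int f\,d\mu_\kappa>\int f\,d\mu_0.
$$

*Proof.* (a) Here $\phi$ is nonnegative and nonincreasing. Assume first that $\phi\in C^2[0,1]$, and take $\kappa=0$. Then $q\ge0$ by (11), and $U^\eta=f$ by Lemma 9. Lemma 8 shows that $\mu_0$ gives equality in (9).

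In general, extend $\phi$ by zero beyond $1$ and set $\phi_N(y)=\int\phi(y+v/N)\zeta(v)\,dv$, where $\zeta$ is a smooth probability density supported in $[1,2]$. The $\phi_N$ are smooth, nonnegative, and nonincreasing, and they increase to $\phi$ almost everywhere. The corresponding functions $f_N$ increase to $f$, and the claim follows by monotone convergence.

(b) We first observe that

$$
\frac{q(y)}{\phi(y)}=1+\int_a^1\phi(x)\,(1/\phi)[x,y]\,\widetilde w(x)\,dx.
$$

Since $1/\phi$ is convex, $q/\phi$ is nondecreasing on $(0,1]$, for every $\kappa\in(0,1)$.

Next, we show that the continuous function

$$
\Xi(\kappa)=\int_0^\kappa\rho(v^2)q(v^2)\,dv
$$

has a zero in $(0,1)$. As $\kappa\to1$, we have $\int\widetilde w=(1-a)/2\to0$, so $q\to\phi$ uniformly. Also $\rho(v^2)\to1$ boundedly. Hence $\Xi(\kappa)\to f(1)>0$.

For small $\kappa$ we have $\phi(a)\le\phi(1)$, and convexity of $1/\phi$ gives $\phi\ge\phi(a)$ on $[a,1]$. Therefore

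$$
q(a)\le\phi(a)-\int_{1/2}^1\phi[x,a]\,\widetilde w(x)\,dx.
$$

The right-hand side has a negative limit as $a\to0$, because $\phi(0)=0$. By monotonicity of $q/\phi$, it follows that $q<0$ on $(0,a]$. Thus $\Xi(\kappa)<0$ for small $\kappa$.

Now fix $\kappa$ with $\Xi(\kappa)=0$. By (11), $q$ is continuous and $q(0)<0$. So $q$ must be positive somewhere in $(0,a)$. By monotonicity of $q/\phi$, it changes sign once in $(0,a)$, from negative to positive, and it is positive on $[a,1]$. Thus $\eta\ge0$, and Lemma 9 gives

$$
U^\eta>f\ \text{ on }(0,\kappa),\qquad U^\eta=f\ \text{ on }[\kappa,1].
$$

By Lemma 8, $\mu_\kappa$ gives equality in (9). The first inequality in (9) is strict for $\mu_0$, because $\mu_0$ has mass in $(0,\kappa)$. ∎

For $f(s)=s^\alpha$, part (a) applies when $0<\alpha\le1$ and part (b) when $\alpha>1$. Hence $\mu_0$ is the worst case for the Schatten $\alpha$-(quasi)norm exactly when $\alpha\le1$. The next result lists the cases of main interest.

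**Corollary 11.** *As $R\to\infty$, uniformly in $b$, the suprema over $\mathcal A(b,R)$ of the nuclear norm $\|P_{12}\|_*$, of $\|P_{12}\|_F^2$, and of $\operatorname{Ent}(A)$ are asymptotic to $c_*b\log R$, $c_Fb\log R$, and $c_Eb\log R$, respectively. With $\kappa'=\sqrt{1-\kappa^2}$, the constants are*

$$
c_*=\frac1{2\pi},\qquad c_F=\frac1{4\pi}\max_{0<\kappa<1}\frac{E(\kappa')}{K(\kappa)}>\frac1{2\pi^2},
$$

$$
c_E=\max_{0<\kappa<1}\frac1{\pi K(\kappa)}\int_0^{\pi/2}\frac{h\big(\frac12(1+\kappa'\sin\theta)\big)}{\sqrt{1-\kappa'^2\sin^2\theta}}\,d\theta>\frac16.
$$

*The same holds for the suprema over the $b$-banded matrices in $\mathcal A(b,R)$.*

*Proof.* We combine Corollary 7 with Theorem 10. The substitution $s^2=1-\kappa'^2\sin^2\theta$ turns $d\mu_\kappa$ into $d\theta/(\pi K(\kappa)s)$. The two norms correspond to $f(s)=s/2$ and $f(s)=s^2/4$.

The entropy corresponds to $f(s)=h\big(\frac12(1+\sqrt{1-s^2})\big)$. With $v=\sqrt{1-y}$, we find

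$$
\phi(y)=\sqrt y\,\frac{\operatorname{artanh}v}{v},\qquad
\phi'(y)=\frac{\operatorname{artanh}v-v}{2v^3\sqrt y}=\frac1{2\sqrt y}\sum_{i\ge0}\frac{(1-y)^i}{2i+3}.
$$

Thus $\phi$ is positive, smooth, and concave on $(0,1]$, with $\phi(0)=0$. In particular, $1/\phi$ is convex and Theorem 10(b) applies. The substitution $s=1/\cosh x$ gives

$$
\int f\,d\mu_0=\frac2{\pi^2}\int_0^\infty\Big(\log(1+e^{-2x})+\frac{2x}{1+e^{2x}}\Big)dx=\frac2{\pi^2}\Big(\frac{\pi^2}{24}+\frac{\pi^2}{24}\Big)=\frac16.\qquad∎
$$

### 5.3 Low-rank truncation

The memory estimates in [11] are based on the Frobenius norm error of truncating an off-diagonal block. We can determine its worst case for ranks proportional to $b\log R$.

**Corollary 12.** *Fix $\beta\ge0$ and let $k=\lfloor\beta b\log R\rfloor$. Then, uniformly in $b$,*

$$
\lim_{R\to\infty}\frac1{b\log R}\sup_{A\in\mathcal A(b,R)}\sum_{j>k}\sigma_j(P_{12})^2
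=\frac14\sup_{\substack{0\le\kappa<1\\0\le\tau\le1}}\Big(\int\min\{s^2,\tau^2\}\,d\mu_\kappa-\beta\tau^2\Big).
$$

*The same is true if the supremum is restricted to $b$-banded matrices.*

*Proof.* Let $f_\tau(s)=\min\{s^2,\tau^2\}$. If the $s_j$ are ordered decreasingly and padded with zeros, then

$$
\sum_{j>k}s_j^2=\max_{0\le\tau\le1}\Big(\sum_jf_\tau(s_j)-k\tau^2\Big),
$$

with the maximum attained at $\tau=s_{k+1}$. Since $|f_\tau(s)-f_{\tau'}(s)|\le2s|\tau-\tau'|$, the bound (7) shows that the convergence in Corollary 7 is uniform in $\tau$. It remains to prove $c(f_\tau)=\sup_\kappa\int f_\tau\,d\mu_\kappa$ for $\tau>0$.

Define $f_N(s)=\int_0^s\phi_N(v^2)\,dv$, where

$$
\frac1{\phi_N(y)}=\frac1{2\sqrt y}+N\max\{y-\tau^2,0\}^3.
$$

Theorem 10(b) applies to each $f_N$. These functions agree with $f_\tau$ on $[0,\tau]$ and converge to it uniformly on $[\tau,1]$. As $\mu([\tau,1])$ is bounded over $\mu\in\mathcal M$, the identity passes to the limit. ∎

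Every off-diagonal block of a HODLR partition is, up to transposition, a submatrix of $P_{12}$ for some cut. For banded $A$, the upper bounds on the norms and on the truncation error therefore apply to all these blocks. The matrices from Theorem 6(b) are split in the middle, so the bounds are asymptotically sharp for the top-level block.

### 5.4 Comparison to existing bounds

Table 1 compares the constants of Corollary 11 with the earlier bounds. The first two entries of the last column result from summing (1), combined with $\sigma_j(P_{12})\le1/2$. The third comes from (2). The decimals for $c_F$, $c_E$, and $\kappa$ are approximate evaluations of the formulas above, and no proof depends on them.

| quantity | value for $\mu_0$ | worst case | maximizing $\kappa$ | earlier upper bound |
|---|---|---|---|---|
| nuclear norm of $P_{12}$ | $1/(2\pi)\approx0.1592$ | $1/(2\pi)$ | $0$ | $(1+\log4)/\pi^2\approx0.242$ |
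| squared Frobenius norm of $P_{12}$ | $1/(2\pi^2)\approx0.0507$ | $\approx0.0581$ | $\approx0.65$ | $(1+2\log4)/(4\pi^2)\approx0.096$ |
| entanglement entropy | $1/6\approx0.1667$ | $\approx0.1803$ | $\approx0.49$ | $8\log2/\pi^2\approx0.562$ |

*Table 1: Coefficients of $b\log R$ as $R\to\infty$.*

**Remark 13.** The gap between the worst case and the earlier bounds cannot be closed by improving the estimate for each singular value. By Theorem 6(b), any such estimate must allow $(\|\mu_\tau\|-o(1))\,b\log R$ of the $s_j$ to exceed $\tau$, for every $\tau\in(0,1)$. For the three functions $f$ in Corollary 11, summation thus yields at best the constant $\int_0^1f'(\tau)\|\mu_\tau\|\,d\tau$. On the other hand, Lemma 8 gives

$$
\mu_\kappa((\tau,1])\le\int U^{\mu_\tau}\,d\mu_\kappa=\int U^{\mu_\kappa}\,d\mu_\tau\le\|\mu_\tau\|,
$$

and the first inequality is strict for $\tau>\kappa$. For the maximizing $\kappa$, the true constant $c(f)=\int_0^1f'(\tau)\,\mu_\kappa((\tau,1])\,d\tau$ is therefore strictly smaller.

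## 6 Conclusion

A spectral gap limits how closely the off-diagonal singular values of a spectral projector can cluster, in addition to forcing their decay. For tridiagonal matrices, the complete restriction is $\|G\|_2^2\le1/\mathsf{gap}$. For any bandwidth and a closing gap, it becomes a bound on a Green potential. The worst cases for the Frobenius norm and the entropy are equilibrium measures of intervals $[\kappa,1]$ with $\kappa>0$, which give strictly larger values than the dimerized chain.

We have not obtained an exact characterization for $b>1$ at a fixed gap, nor the lower-order terms in Corollary 11.
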